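# On the choice of sequence lengths for the adaptive independent chain with a high-dimensional normal target

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive independent chain (AIC) of Gåsemyr (2003) refits its proposal to the most recent sequence of iterations. We ask how much can be gained by choosing the sequence lengths well. The target is a $d$-dimensional normal distribution, the proposals have the correct covariance, and only the mean is adapted. For initial errors between $d^{1/4+\varepsilon}$ and $d$, we show that the best deterministic lengths need $d^{(1/2+o(1))\sqrt d}$ iterations to find a proposal mean within distance 1 of the true one. If each length may depend on the preceding history, the optimum is $d^{(1/\sqrt8+o(1))\sqrt d}$. By contrast, with sequences of length one, the average of $d^3\log d$ successive estimates is already an accurate proposal mean.

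*Key words:* adaptive algorithm, burn in, holding times, independent chain, large deviations, metastability.

## 1 Introduction

Let $\Pi$ be a target distribution and $\{P_\phi\}$ a family of proposals for a Metropolis-Hastings independent chain (IC). The AIC searches for a good $\phi$ by running the IC for a sequence of iterations, estimating $\phi$ from that sequence, and continuing with the new value. Gåsemyr (2003) proves that suitable history-dependent sequence lengths make the estimates converge, but his theorem does not say what they are. He also suggests two remedies for the Monte Carlo noise in the estimates, and expects them to have the same effect. One is to average several successive estimates. The other is to lengthen the sequences, either deterministically or according to the history.

We ask whether these remedies are equivalent, and what it is worth to let the lengths depend on the history. We answer both questions for the normal location model, in which the family contains the target. Averaging succeeds in polynomial time, while no choice of lengths does. Among deterministic lengths a constant one is optimal to leading logarithmic order. Dependence on the history divides the logarithm of the optimal cost by $\sqrt2$.

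The closest earlier result is due to Brown (2026). He shows that an IC with a fixed proposal at distance $a$ from the normal target needs about $\exp(a^2/2)$ iterations, in parallel with the theorem of Chatterjee and Diaconis (2018) for importance sampling. This describes one sequence, whereas the costs found here arise from a long succession of atypical sequences. Brown and Rosenthal (2024) give lower bounds valid for arbitrary adaptation, based on the tails of a fixed target. Milinanni and Nyquist (2024) study large deviations of the IC as time tends to infinity. Beh, Morio and Simatos (2025) find a sample size threshold for one covariance update in high-dimensional cross-entropy schemes. We know of no earlier determination of the cost of an adaptive independence sampler optimised over its sequence lengths.

The results are stated in section 2. Section 3 explains the exponents heuristically and proves the basic estimate for holding times. The lower bounds are proved in section 4, and matching sequence lengths are constructed in section 5. Averaging is treated in section 6. Appendices A and B prove three lemmas used in section 5.

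## 2 Definitions and main results

Let $\Pi=\mathcal N(0,I_d)$ and $P_\phi=\mathcal N(\phi,I_d)$. By an affine transformation this covers any normal target with known covariance. Put $L_m=K_1+\dots+K_m$. The $m$-th sequence consists of $K_m$ iterations of the IC with proposal $P_{\phi_{m-1}}$, started from $X^{L_{m-1}}$, and
$$\phi_m=\frac1{K_m}\sum_{t=L_{m-1}+1}^{L_m}X^t .$$
Each $K_m$ is chosen before its sequence begins. It may depend on the target and on the whole preceding history. Define
$$\nu=\min\{m:|\phi_m|\le1\},\qquad T=L_\nu,\qquad \lambda=\sqrt d\,\log d .$$
Thus $T$ is the number of iterations needed to find a good proposal, and $e^{c\lambda}=d^{c\sqrt d}$.

In both theorems we assume that $d^\gamma\le|\phi_0|\le d$ for a fixed $\gamma>1/4$, and that $X^0$ is drawn from $P_{\phi_0}$ or from $\Pi$. Limits are taken as $d\to\infty$.

**Theorem 1**

*(i) If $K_m=\lceil e^{\ell\lambda}\rceil$ for all $m$, where $\ell>0$ is fixed, then $\lambda^{-1}\log T\to\ell+1/(16\ell)$ in probability. The smallest limit is $1/2$, attained at $\ell=1/4$.*

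*(ii) If $c<1/2$, then $\Pr(T\le e^{c\lambda})\to0$ uniformly over all deterministic sequence lengths.*

*(iii) If $c<1/\sqrt8$, then $\Pr(T\le e^{c\lambda})\to0$ uniformly over all history-dependent sequence lengths. If $c>1/\sqrt8$, there is a rule, with $K_{m+1}$ a function of $(\phi_m,X^{L_m})$, for which $\Pr(T\le e^{c\lambda})\to1$.*

**Theorem 2** *If $K_m=1$ for all $m$ and $l=\lceil d^3\log d\rceil$, then $|\phi_1+\dots+\phi_l|/l\to0$ in probability.*

Let $f$ be the standard normal density, $Q$ its upper tail function and $h=f/Q$. We use that $h$ is increasing and $z\le h(z)\le z^++1$.

**Remark 1** We prove the lower bounds with the unit ball replaced by a ball of radius $d^{1/4+\delta}$, for a sufficiently small $\delta>0$. Outside this ball the stationary acceptance rate $2Q(|\phi|/\sqrt2)$ is below $\exp(-d^{1/2+2\delta}/4)$. Fixing the proposal at an earlier $\phi_m$ therefore does not help.

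We now describe a single sequence of length $K$. It starts from a *state* $(\phi,x)$, consisting of the parameter and the current point, and ends in $(\phi',x')$. Primes always refer to the new state. Put $a=|\phi|$ and $\mathbf e=\phi/a$, and define the *level* of a point $y$ by $z(y)=a-\mathbf e\cdot y$. The importance weight is proportional to $e^{az(y)}$. The proposals are
$$Y^t=(a-Z_t)\mathbf e+\eta_t,$$
where $Z_t$ is standard normal and $\eta_t$ is standard normal on $\mathbf e^\perp$. With $W_t$ standard exponential, $Y^t$ is accepted from level $z$ exactly when $Z_t+W_t/a\ge z$. All these variables are independent, so the levels form a Markov chain independent of the $\eta_t$. The acceptance probability $q(z)$ is decreasing, and $q\ge Q$.

Let $y_0=x$, and let $y_1,\dots,y_N$ be the accepted proposals. Let $z_i$ be the level of $y_i$ and $p_i$ the fraction of the $K$ iterations spent there. Then $\phi'=\sum p_iy_i$ and $x'=y_N$. Define
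$$S=p_0^2/10+\sum_{i\ge1}p_i^2,\qquad B=\max_{t\le K}(Z_t+W_t/a).$$
If $N\ge1$, then all of $z_0,\dots,z_N$ are at most $B$. Chernoff's inequality gives
$$\Pr(B>z)\le2Ke^{-z^2/2},\qquad 0\le z\le a/2.\tag1$$

All estimates below are for large $d$, uniformly over the stated ranges of the state and of $K$. The letter $\kappa$ denotes positive constants that may depend on the fixed parameters.

## 3 Heuristic arguments and a bound for the holding times

Define
$$g(s)=\big(\min\{s-\tfrac14,\tfrac34-s\}\big)^+,\qquad G(s)=\int_{-\infty}^sg,$$
so that $G(3/4)=1/16$. A *profile* is a positive, continuous, nonincreasing function $\ell$ on $\mathbb R$ that is constant on each side of $[1/4,3/4]$. Given a profile, put
$$I(s)=\int_{-\infty}^s g/\ell .$$

The next two paragraphs are motivation only. If $K=e^{\ell\lambda}$ and $a$ is large, the chain stays near level $b=\sqrt{2\ell\lambda}$, and $a'^2\approx(a-b)^2+dS$. This balance between progress and noise is familiar from evolution strategies, see Beyer (2001). Typically a few points carry most of the weight, so $a$ settles at order $d/b$, roughly $d^{3/4}$. A sequence can reach equilibrium only when $a<b$, which is roughly $d^{1/4}$.

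To gain $b/2$ at distance $a=d^s$, a sequence must divide its time evenly among $n=d/(ab)$ points. This has probability about $\min(n,a/b)^{-n}\approx d^{-ng(s)}$. Multiplying along the descent gives $e^{-\lambda/(16\ell)}$, which suggests part (i). Lengths $e^{\lambda\ell(s)}$ give instead $e^{-\lambda I(s)}$. As in the splitting method of Kahn and Harris (1951), one can afford more effort at distances that are rarely reached. Equalising the effort means $\ell+I=c$, that is $\ell^2=c^2-2G$, and this requires $c^2>1/8$.

The rigorous argument uses the chain of accepted values, cf. Deligiannidis and Lee (2018). In the next lemma the IC is continued indefinitely with the same proposal.

**Lemma 1** *Let $b\ge0$ and $u=a/(b+1)\ge2$. Then $q(z)\le2Q(z)$ for $z\le b$. Suppose also that $2\le\theta\le(u-1)/2$ and $0<v_0<v_1$. The probability that $z_0,z_1,\dots$ has at least $k+1$ terms with $Q(z_i)\in[v_0,v_1]$ before it first exceeds $b$ is at most $(v_1/v_0)^\theta(2/\theta)^k$.*

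Proof: Since $h\le b+1$ on $(-\infty,b]$, we have $e^{-a(z-y)}\le(Q(z)/Q(y))^u$ for $y\le z\le b$. Put $v=Q(z)$. Since $Q(Z_t)$ is uniform,
$$q(z)\le v+\int_v^1(v/w)^u\,dw\le2v .$$
Using $q(z)\ge v$, we also get
$$E\big(Q(z_{i+1})^\theta\mid z_i=z\big)\le\frac1v\Big(\int_0^vw^\theta dw+\int_v^1(v/w)^uw^\theta dw\Big)\le\frac2\theta v^\theta .$$
Hence
$$\min\{1,(Q(z_i)/v_1)^\theta\}\,(\theta/2)^{\#\{j<i:\,Q(z_j)\le v_1\}},$$
set to zero once a level exceeds $b$, is a nonnegative supermartingale with initial value at most 1. At the $(k+1)$-st visit it is at least $(v_0/v_1)^\theta(\theta/2)^k$. The maximal inequality completes the proof. ∎

**Proposition 1** *Fix $C,\delta>0$. Suppose that $K\le e^{C\lambda}$, $0\le b\le C\sqrt\lambda$, $n\le\sqrt d$ and $\min(n,u)\ge d^\delta$, where $u=a/(b+1)$. Then*
$$\Pr(N\ge1,\ B\le b,\ S\le1/n)\le\min(n,u)^{-(1-o(1))n}.$$

Proof: Put $v_1=d^4/K$ and $v_0=e^{-(\log d)^3}/K$. We work on the event $\{N\ge1,B\le b\}$ and discard three events whose probabilities are negligible compared with the asserted bound.

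First, Lemma 1 with $\theta=4$ and the interval $[Q(b),1]$ shows that $N\ge d$ has probability at most $Q(b)^{-4}2^{-d}\le e^{-d/2}$.

Second, suppose $v_1<1$. Except with probability $Ke^{-d^2}$, every run of $\lceil K/d^2\rceil$ iterations contains a proposal with $Q(Z_t)\le v_1$. Such a proposal is accepted from any point with $Q(z_i)>v_1$. These points therefore have $p_i\le2/d^2$, and total weight at most $2/d$. If $v_1\ge1$, there are no such points.

Third, at each iteration the conditional probability of a departure from a level $z\le b$ with $Q(z)<v_0$ is at most $2v_0$. The probability of at least $j=\lceil n/\log d\rceil$ such departures is at most $(2Kv_0)^j\le\exp(-n(\log d)^2/2)$. Otherwise at most $j$ of the points have $Q(z_i)<v_0$.

Now let $S\le1/n$. Then $p_0=o(1)$, so the points with $i\ge1$ and $Q(z_i)\le v_1$ have total weight $1-o(1)$. By the Cauchy-Schwarz inequality there are at least $(1-o(1))n$ of them. All but $o(n)$ have $Q(z_i)\ge v_0$. Apply Lemma 1 with $\theta=\min(n,u)/(\log d)^3$, for which $(v_1/v_0)^\theta\le e^{2n}$. The resulting bound $e^{2n}(2/\theta)^{(1-o(1))n}$ has the required form. ∎

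## 4 Lower bounds on the burn in

The point $x$ inherited from the previous sequence is correlated with $\phi$, and it may be held for a long time. To account for this, we replace $a$ by the number $\rho\in[0,a]$ defined by
$$\rho^2=\Big(\min\big\{|\phi|^2-\tfrac d9\,1\{|x-\phi|^2<\tfrac d9\},\ |x|^2-\tfrac d9\big\}\Big)^+ .$$
If $N=0$, then $\phi'=x'=x$ and hence $\rho'\ge\rho$. Throughout this section $\delta\in(0,1/20)$ is fixed.

**Lemma 2** *Let $0<b\le\min(\rho,d^{1/3})$. Outside an event of probability $e^{-\kappa d}$, the conditions $N\ge1$ and $B\le b$ imply*
$$\rho'^2\ge(\rho-b)^2+\min\{d/12,\ (1-\delta)dS\}.$$

Proof: Put $y_*=(a-b)\mathbf e$. The points $y_0,\dots,y_N$ and $\phi'$ lie in the half space $\mathbf e\cdot(y-y_*)\ge0$, in which
$$|y|^2\ge(a-b)^2+|y-y_*|^2.\tag2$$
Given the levels, the component of $\phi'$ orthogonal to $\mathbf e$ is $p_0x_\perp+(\sum_{i\ge1}p_i^2)^{1/2}\zeta$, where $\zeta$ is standard normal on $\mathbf e^\perp$. The component $x'_\perp$ is also standard normal. Except with probability $e^{-\kappa d}$, we have $|x'_\perp|^2\ge0.9d$, $|\zeta|^2\ge(1-\delta/2)d$ and $|\zeta\cdot x_\perp|\le(\delta/2)|\zeta||x_\perp|$. Since also $\mathbf e\cdot(\phi'-y_*)\ge p_0\,\mathbf e\cdot(x-y_*)\ge0$, it follows that
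$$|\phi'-y_*|^2\ge(1-\delta)\Big(p_0^2|x-y_*|^2+d\sum_{i\ge1}p_i^2\Big).\tag3$$
Moreover $|x'-y_*|^2\ge0.9d$. Therefore $|x'-\phi'|^2<d/9$ implies $|\phi'-y_*|^2\ge0.36d$. Applying (2) to $\phi'$ and $x'$ gives
$$\rho'^2\ge(a-b)^2+\min\{d/12,|\phi'-y_*|^2\}.$$

If $|x-\phi|^2\ge d/9$, then $|x-y_*|^2\ge d/10$, and (3) proves the lemma. Otherwise $a^2\ge\rho^2+d/9$, and already
$$(a-b)^2\ge(\rho-b)^2+d/9-2b\sqrt d/3\ge(\rho-b)^2+d/12 .\qquad∎$$

We next use an exponential drift function, in the manner of Hajek (1982). Fix a profile $\ell$, put $\beta=1-2\delta$, and write $\rho=d^s$. Define $R(\rho)=\beta\lambda I(s)$, with $R(0)=0$. Let $F=e^{-R(\rho)}$ if $x\ne\phi$, and $F=\frac12e^{-R(\rho)}$ if $x=\phi$.

**Proposition 2** *Fix $C$, and suppose that $K\le e^{C\lambda}$ and $s>1/4+\delta$. Then*

*(i) $EF'\le e^{o(\lambda)}F$.*

*(ii) If also $s\le3/4-\delta$ and $K\le e^{\lambda(\ell(s)-\delta)}$, then $EF'\le\frac23F$.*

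Proof: On $\{N=0\}$ we have $F'\le\frac12e^{-R(\rho)}$. If $x=\phi$, the initial level is 0 and $\Pr(N=0)\le1/2$. In either case $E(F';N=0)\le F/2$.

We have $F'\le1$ and $F\ge e^{-O(\lambda)}$. By (1), for a large constant $D$ the event $B>D\sqrt\lambda$ contributes $o(F)$. So does the exceptional event of Lemma 2. Outside these events $\rho'\ge\rho-D\sqrt\lambda$. Since
$$\frac{dR}{d\rho}=\frac{\beta\sqrt d\,g(s)}{\rho\,\ell(s)}=O(d^{1/4}),\tag4$$
we then have $F'\le e^{o(\lambda)}F$. This proves (i).

For (ii), put $b=\sqrt{2\lambda\ell(s)}$. By (1), $\Pr(B>b)\le2e^{-\delta\lambda}$, so by the preceding paragraph this event also contributes $o(F)$. It remains to consider $\mathcal E=\{N\ge1,B\le b\}$. Put
$$n=d/(\rho b),\qquad H=n\,g(s)\log d,\qquad \xi=\min(nS,4).$$
Note that $H\to\infty$. As $\rho b=o(d)$, Lemma 2 gives $\rho'^2\ge\rho^2-\rho b(2-(1-\delta)\xi)$. As $b=o(\rho)$, the derivative (4) equals $(2\beta+o(1))H/b$ within distance $2b$ of $\rho$. Hence
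$$R(\rho)-R(\rho')\le H\big(\beta(2-(1-\delta)\xi)+o(1)\big).$$
On the other hand, $\min(n,a/(b+1))\ge d^{g(s)-o(1)}$. For fixed $y\in(0,4)$, Proposition 1 with $n/y$ in place of $n$ gives
$$\Pr(\mathcal E,\ \xi\le y)\le e^{-(1-o(1))H/y}.$$
These two bounds show that $\xi\le1/3$ and $\xi\ge3$ contribute $o(F)$. For the remaining values, use
$$\sup_{y>0}\big(\beta(2-(1-\delta)y)-1/y\big)=2\beta-2\sqrt{\beta(1-\delta)}<0 .$$
Dividing $[1/3,3]$ into finitely many sufficiently short intervals, we see that each contributes at most $e^{-\kappa H}F$. Thus $EF'\le(1/2+o(1))F$. ∎

**Proof of the lower bounds in Theorem 1.** Choose $\delta$ so small that $1/4+2\delta<\min(\gamma,1/2)$. Write $\rho_m$ and $F_m$ for the values after $m$ sequences. With probability tending to 1, both $|X^0|^2$ and $|X^0-\phi_0|^2$ exceed $d/2$. We condition on such an $X^0$, so that $\rho_0\ge d^{1/4+2\delta}$. Put
$$\sigma=\min\{m:\rho_m\le d^{1/4+\delta}\},\qquad t^*=e^{c\lambda}.$$
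Since $\sigma\le\nu$, it suffices to show that $\Pr(L_\sigma\le t^*)\to0$ whenever $c>0$ is below the asserted exponent.

*History-dependent lengths.* Put $c_*=1/\sqrt8$ and choose $\ell=(c_*^2-2\beta G)^{1/2}$. Then $\beta I=c_*-\ell$. Put $\varepsilon=\delta+\ell(3/4-\delta)$, which tends to 0 with $\delta$. If either condition in Proposition 2(ii) fails, then $F\le Ke^{-\lambda(c_*-\varepsilon)}$. Thus, whenever $s>1/4+\delta$ and $K\le t^*$,
$$EF'\le F+Ke^{-\lambda(c_*-\varepsilon-o(1))}.$$
Stop at the first $m$ for which $m=\sigma$ or $L_{m+1}>t^*$. This is a bounded stopping time, because $K_{m+1}$ is chosen in advance. Optional stopping and Markov's inequality give
$$\Pr(L_\sigma\le t^*)\le2e^{\beta\lambda I(1/4+\delta)}\Big(e^{-\beta\lambda I(1/4+2\delta)}+e^{-\lambda(c_*-c-\varepsilon-o(1))}\Big).$$
Since $I(1/4+\delta)=O(\delta^2)$, this tends to 0 if $c<c_*$ and $\delta$ is small.

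*Deterministic lengths.* Only sequences $k$ with $L_k\le t^*$ matter. First consider paths with $\rho_m\le d^{3/4-\delta}$ for all $m<\sigma$. Proposition 2(ii), with the constant profile $c+1$, bounds their contribution by $2\exp(-\beta\lambda(I(1/4+2\delta)-I(1/4+\delta)))=o(1)$.

On any other path there are $1\le i\le j$ such that the following event $\mathcal A_{ij}$ occurs:
$$\rho_{i-1}>d^{3/4-\delta},\qquad \rho_i,\dots,\rho_{j-1}\in(d^{1/4+\delta},d^{3/4-\delta}],\qquad\rho_j\le d^{1/4+\delta}.$$
Let $\ell_k$ be the smallest multiple of $\delta$ with $K_k\le e^{\lambda(\ell_k-\delta)}$. These numbers lie in a fixed finite set, and $K_k\ge e^{\lambda(\ell_k-2\delta)}$.

Choose $k\in[i,j]$ with $K_k$ maximal, and use the constant profile $\ell_k$. Apply Proposition 2(i) to sequence $i$, and Proposition 2(ii) to sequences $i+1,\dots,j$. With
$$\alpha=\beta\big(G(3/4-\delta)-G(1/4+\delta)\big)=\beta(1/16-\delta^2),$$
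we obtain $\Pr(\mathcal A_{ij})\le(2/3)^{j-i}e^{-\lambda(\alpha/\ell_k-o(1))}$. For each $k$, the sum of $(2/3)^{j-i}$ over $i\le k\le j$ is at most 9. Since $\sum K_k\le t^*$, it follows that
$$\Pr(L_\sigma\le t^*)\le o(1)+t^*\max_k\exp\big(-\lambda(\ell_k+\alpha/\ell_k-2\delta-o(1))\big).$$
Now $\ell_k+\alpha/\ell_k\ge2\sqrt\alpha$, which tends to $1/2$ as $\delta\to0$. This proves (ii). For the lengths in (i) we have $\ell\le\ell_k\le\ell+3\delta$, and the same inequality gives the lower bound $\ell+1/(16\ell)$. ∎

## 5 Construction of sequence lengths attaining the bounds

Fix a profile $\ell$. For a state with $a=d^s$, define $K$ and $b$ by
$$K=\lceil e^{\lambda\ell(s)}\rceil,\qquad KQ(b)=\sqrt d .\tag5$$
Then $b^2=(2+o(1))\lambda\ell(s)$. We call the state *free* if $Kq(z(x))>2\sqrt d$. Any state with $z(x)\le o(\sqrt\lambda)$ is free.

Our rule uses the length (5) at free states and $\lceil e^{\lambda\ell(3/4)}\rceil$ at all others. For a constant profile this is just a constant length. Put
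$$\mathcal D_0=\{|\phi|\le d^{3/4},\ |x|\le d^{3/4}\},\qquad\mathcal D=\{|\phi|\le d^{3/4},\ |x|\le2d^{3/4}\}.$$

**Lemma 3** *Start from a free state in $\mathcal D$ with $a\ge3b$. With probability at least*
$$\exp\Big(-(g(s)+o(1))\frac{d\log d}{ab}-O(\log d)\Big),$$
*the new state is free, lies in $\mathcal D$, and satisfies $a-2b\le a'\le a-b/2+b^2/(2a)+o(b)$.*

**Lemma 4** *Start from a free state in $\mathcal D$ with $1<a<3b$. With probability at least $e^{-3\sqrt d}$, the new state lies in $\mathcal D$, has level at most $o(b)$, and satisfies $a'\le(a-b)^++o(b)$. If $a\le b/2$ and $z(x)\le b$, then $a'\le1$ with probability at least $e^{-3\sqrt d}$.*

**Lemma 5** *Fix $C$. With probability tending to 1, the state after $m$ sequences lies in $\mathcal D_0$ for all $8d\le m\le e^{C\lambda}$.*

**Proof of the upper bounds in Theorem 1.** Start from a free state in $\mathcal D$ with $a=d^s>1$. Require the event of Lemma 3 in each sequence until $a<3b$, and let $a_j,b_j,s_j$ be the successive values. Each step gains at least $b_j/4$. There are therefore $O(\sqrt{d/\log d})$ steps, and the $O(\log d)$ terms sum to $o(\lambda)$. Furthermore,
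$$\frac{a_j-a_{j+1}}{a_j\log d}\le s_j-s_{j+1}\le\frac{\log3}{\log d},$$
and hence
$$\frac{d\log d}{a_jb_j}\le(1+o(1))\,\frac{b_j}{2(a_j-a_{j+1})}\cdot\frac{\lambda(s_j-s_{j+1})}{\ell(s_j)} .$$
The first fraction on the right is always at most 2. It is at most $1+o(1)$ when $a_j\ge d^{1/4}\log d$, and for smaller $a_j$ we have $g(s_j)=o(1)$.

Write the probability bounds of Lemma 3 as $e^{-c_j}$. By Riemann approximation, $\sum c_j\le\lambda(I(s)+o(1))$ on every successful path. The running product of $e^{c_j}1\{\text{step }j\text{ succeeds}\}$ is a submartingale. Hence the whole descent has probability at least $e^{-\lambda(I(s)+o(1))}$.

Once $a<3b$, the successive values of $b$ agree up to a factor $1+o(1)$. At most four applications of Lemma 4 then give $a\le1$, at the price of a factor $e^{-o(\lambda)}$.

From a state in $\mathcal D_0$ that is not free, all proposals are rejected with probability at least $e^{-3\sqrt d}$. The new state $(x,x)$ has level 0, so it is free and the preceding argument applies.

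Put $c_0=\max_s(\ell(s)+I(s))$. We have shown that from every state in $\mathcal D_0$ with $a>1$,
$$\Pr(\text{the unit ball is reached within }d\text{ sequences})\ge Ke^{-\lambda(c_0+o(1))},\tag6$$
where $K$ is now the length that the rule assigns to the state.

Let $T_0$ be the total length of those among the first $\nu$ sequences that start in $\mathcal D_0$. By (6),
$$ET_0\le e^{\lambda(c_0+o(1))}\sum_m\Pr(m<\nu\le m+d)\le d\,e^{\lambda(c_0+o(1))}.$$
For fixed $\varepsilon\in(0,1)$ we thus have $T_0\le e^{\lambda(c_0+\varepsilon)}$ with probability tending to 1. Apply Lemma 5 with $C=c_0+2$. With probability tending to 1, all sequences numbered from $8d+1$ to $\min(\nu,e^{C\lambda})$ are counted in $T_0$. This forces $\nu<e^{C\lambda}$, and then $T\le T_0+16d\,e^{c_0\lambda}$.

For a constant profile, $c_0=\ell+1/(16\ell)$, which completes (i). For (iii), choose $c_1\in(1/\sqrt8,c)$ and
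$$\ell(s)=\sqrt{c_1^2-2G(s)} .$$
Then $I=c_1-\ell$, so $c_0=c_1<c$. ∎

**Remark 2** The optimal rule uses longer sequences the closer the proposal is to the target. It requires $|\phi|$ and the current acceptance probability, so it shows what is attainable in principle. The error terms also decay slowly, and Theorem 1 should not be read as a numerical prediction for moderate $d$.

## 6 Averaging the estimates

Averaging noisy iterates is a classical device in stochastic approximation, see Polyak and Juditsky (1992). It works here because the direction of $\phi_m$ decorrelates in polynomial time, although $|\phi_m|$ stays large.

**Proof of Theorem 2.** For $m\ge1$ we have $\phi_m=X^m$, so each later sequence starts at level 0. Put $a_m=|\phi_m|$. We condition on $\phi_1$ and may assume $a_1\le2d$. If $J$ is the indicator of acceptance, then
$$a'-a\le J\big(-Z+|Y-\phi|^2/(2a)\big).$$
We have $E(JZ)\ge f(0)(1-a^{-2})$. For $a\ge10d$, the right-hand side therefore has mean at most $-0.3$. Its absolute value is at most $|Z|+|Y-\phi|^2/(20d)$, which has an exponential moment bounded uniformly in $d$. Hence $Ee^{\kappa a'}\le e^{\kappa a}$ for an absolute constant $\kappa>0$.

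For $a<10d$ we have $Ee^{\kappa a'}\le e^{11\kappa d}$. It follows that $Ee^{\kappa a_m}\le me^{11\kappa d}$, so the event $\Omega=\{\max_{m\le l}a_m\le12d\}$ has probability at least $1-l^2e^{-\kappa d}$.

The triples $(Z_t,W_t,|\eta_t|)$ are independent and identically distributed, and they determine all the $a_m$. Given all the triples and the past, the direction of the next $\eta_t$ is uniform on the unit sphere orthogonal to the current direction $\mathbf e_m$. Consequently
$$E(\mathbf e_i\cdot\mathbf e_j\mid\text{triples})=\prod_{m=i}^{j-1}\chi_m,\qquad i<j,$$
where $\chi_m=\mathbf e_m\cdot\mathbf e_{m+1}$ is determined by the triples and satisfies
$$\chi_m^2=1-J_{m+1}|\eta_{m+1}|^2/a_{m+1}^2 .$$
On $\Omega$ we have $|\chi_m|\le1-1/(576d)$ whenever $Z_{m+1}\ge0$ and $|\eta_{m+1}|^2\ge d/2$. These events are independent and have probability at least $1/3$. Thus
$$|E(\phi_i\cdot\phi_j;\Omega)|\le144d^2\big(1-1/(1728d)\big)^{|i-j|}.$$
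Summing gives $E(|\phi_1+\dots+\phi_l|^2/l^2;\Omega)=O(d^3/l)$, which tends to 0. ∎

## Appendix A Proofs of Lemmas 3 and 4

Except with probability $e^{-\kappa d}$, every proposal in a sequence satisfies $|Y^t-\phi|^2\le2d$. This exceptional probability is negligible compared with those of the events constructed below. We may therefore assume that all points in the sequence have norm at most $2d^{3/4}$.

**Proof of Lemma 3.** By Lemma 1, $q(b)\le2\sqrt d/K$. Since the state is free, $z(x)\le b$. Put $n=\lceil d/(ab)\rceil\le\sqrt d$ and $r=\min(n,a/b)$, and define $z^*$ by $KQ(z^*)=n$. Then $b\le z^*=b+o(b)$, and Lemma 1 gives $q(z^*)\le2n/K$.

If $r=a/b$, let $\Delta_1,\dots,\Delta_n$ all equal $[z^*,z^*+1/a]$. Otherwise let them be consecutive intervals of length $1/(nb)$, starting at $z^*$. In both cases they have length $1/(rb)$ and lie in $[z^*,z^*+1/b]$. Hence
$$\Pr(Z_t\in\Delta_i,\ W_t\ge1)\ge\frac{\kappa f(z^*)}{rb}\ge\frac{\kappa n}{Kr}.$$

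Choose integer times with $1\le t_1\le K/d$ and
$$0<t_i-(i-1)K/n\le K/(n\log d),\qquad 2\le i\le n .$$
Require that $Z_{t_i}\in\Delta_i$ and $W_{t_i}\ge1$ for every $i$, and that $Z_t+W_t/a<z^*$ at all other times. Different choices of the times give disjoint events. Their union has probability at least
$$\Big(1-\frac{2n}K\Big)^K\frac K{2d}\Big(\frac K{2n\log d}\Big)^{n-1}\Big(\frac{\kappa n}{Kr}\Big)^n\ge\frac1d\Big(\frac{\kappa'}{r\log d}\Big)^n$$
for some $\kappa'>0$. Since $r\le2d^{g(s)}$ and $n\le d/(ab)+1$, this has the asserted size.

On this event the proposals at $t_1,\dots,t_n$ are accepted, and no others are accepted after $t_1$. Each is held for a fraction $(1+o(1))/n$ of the sequence. The iterations before $t_1$ contribute a vector of norm $o(1)$ to $\phi'$. Let $\bar\eta$ be the sum of the $\eta_{t_i}$ weighted by their holding fractions. Then
$$\phi'=(a-b+o(b))\mathbf e+\bar\eta+o(1),\qquad x'=(a-b+o(b))\mathbf e+\eta_{t_n}.$$
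Given the levels, with probability tending to 1 both $|\bar\eta|^2$ and $\bar\eta\cdot\eta_{t_n}$ equal $(1+o(1))d/n$. Since $d/n\le ab$, we obtain
$$a'\ge a-2b,\qquad a'^2\le a^2-ab+b^2+o(ab),$$
which gives the bounds on $a'$. The new level is $\phi'\cdot(\phi'-x')/a'=o(ab)/a'=o(b)$. So the new state is free and lies in $\mathcal D$. ∎

**Proof of Lemma 4.** We truncate the weights, as in Brown (2026), and then use the coupling of Gåsemyr (2003). Condition on $Z_t\le b$ for all $t\le K$. This event has probability at least $e^{-2\sqrt d}$, and the proposals remain independent.

After leaving $x$, the chain is an IC whose target $\tilde\Pi$ is $\Pi$ conditioned on $\mathbf e\cdot y\ge a-b$. This distribution has mean $\mu=h(a-b)\mathbf e$ and covariance at most $I_d$. The supremum of the normalised weight satisfies
$$w^*\le\frac{e^{ab-a^2/2}}{Q(a-b)}=\frac{h(a-b)}{f(b)}\le\frac{2b+1}{bQ(b)}\le\frac{3K}{\sqrt d}.$$

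Run a stationary copy $\tilde X^t$ of this IC with the same random numbers. Its kernel dominates $\tilde\Pi/w^*$, so its autocorrelations at lag $k$ are at most $(1-1/w^*)^k$. Hence
$$E\Big|\frac1K\sum_{t=1}^K\tilde X^t-\mu\Big|^2\le\frac{2dw^*}K.\tag7$$

At each iteration the original chain leaves $x$ with probability at least $q(z(x))-Q(b)>\sqrt d/K$. After that, the two chains coalesce with probability at least $1/w^*$ per iteration. The mean coalescence time is therefore at most $4K/\sqrt d$. Thus $x'=\tilde X^K$ with probability tending to 1, and the two sample means differ by $O_P(d^{1/4})$. Together with (7), this gives
$$|\phi'-\mu|=O_P(d^{1/4}),\qquad\mathbf e\cdot(x'-\mu)=O_P(1).$$
Since $d^{1/4}=o(b)$ and $|\mu|\le(a-b)^++1$, the bound on $a'$ holds with conditional probability tending to 1.

Let $\eta$ be the component of $x'$ orthogonal to $\mathbf e$. The new level is at most
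$$|\phi'-\mu|+|\mathbf e\cdot(x'-\mu)|-\phi'\cdot\eta/a' .$$
Given the levels, with $N\ge1$, and the other proposals, $\phi'\cdot\eta$ is $p_N|\eta|^2$ plus a linear function of the centred normal vector $\eta$. It is therefore nonnegative with probability at least $1/2$. The first assertion thus holds with conditional probability at least $1/2-o(1)$.

Finally, if $a\le b/2$, then $w^*\le2e^{3b^2/8}\le K^{0.8}$ and $|\mu|=o(1)$. If also $z(x)\le b$, the mean coalescence time is at most $w^*$. The same argument then gives $a'\to0$ in conditional probability. ∎

## Appendix B Proof of Lemma 5

Put $A=d^{3/4}$. All lengths used by the rule have $\log K$ of order $\lambda$, and in this appendix we let $b=\sqrt{2\log K}$. Call a sequence *regular* if both of the following hold:

(a) $|Y^t-\phi|^2\le2d$ for all $t\le K$.

(b) If $a\ge A/4$, the level is at least $b/2$ at all times $\sqrt K\le t\le K$.

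We first show that a sequence is regular except with probability $e^{-\kappa d}$. For (a) this is a chi-square tail bound. For (b), note that $Q(0.6b)=K^{-0.36-o(1)}$. The chain therefore reaches a level of at least $0.6b$ by time $\sqrt K$, except with probability $\exp(-K^{0.1})$.

Level chains driven by the same random numbers preserve their order. From that time onwards, our chain thus dominates one started from the stationary law $\mathcal N(a,1)$ conditioned on $(-\infty,0.6b]$. At any later time, the probability of a level below $b/2$ is consequently at most
$$\frac{Q(a-b/2)}{Q(a-0.6b)}\le e^{-0.1b(a-0.6b)}\le e^{-d}.$$
A union bound over $t$ proves the claim.

Now define
$$V=\max\big\{|\phi|,\ |x|+\tfrac121\{x\ne\phi\}\big\},\qquad\bar V=\max(V,A).$$
We show that a regular sequence gives $V'\le\bar V-1/4$.

Any accepted proposal $y$ that is occupied at a time $t\ge\sqrt K$ satisfies $|y|\le\bar V-1$. If $a<A/4$ this follows from (a). Otherwise (a) and (b) give
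$$|y|^2=a^2-2az(y)+|y-\phi|^2\le a^2-ab+2d\le(a-1)^2 .$$
If $x$ is still occupied at such a time, then $|x|\le\bar V-1/2$. For $x\ne\phi$ this follows from the definition of $V$. For $x=\phi$ the level is 0, so (b) forces $a<A/4$.

The earlier points have norm at most $V+\sqrt{2d}$ and total weight at most $K^{-1/2}$. Hence $|\phi'|\le\bar V-1/2+o(1)$. If $x'\ne\phi'$, then $N\ge1$ and $|x'|\le\bar V-1$. This proves $V'\le\bar V-1/4$.

With probability tending to 1, the initial value of $V$ is at most $2d$ and the first $e^{C\lambda}$ sequences are all regular. Then $V\le A$ after $m$ sequences for every $8d\le m\le e^{C\lambda}$. ∎
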